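# Limits of Moment Matching in Cache-Assisted D2D Networks: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data offloading ratio of a mobile device-to-device (D2D) caching network depends on the communication duration, i.e., the time before the deadline during which a user is in range of a copy of the requested file. Wang, Zhang, Song and Letaief approximate this duration by a beta random variable with the same two moments. This paper determines how far that approach can be improved by any choice of fitted distribution and any number of moments. Links are independent and stationary, with exponential contact and inter-contact durations of arbitrary rates. Let $q$ be the file transmission time divided by the delay threshold. We prove that the largest factor between the offloading ratios of two requests with the same first $k$ moments is $\Theta(1+1/(qk^3))$. The largest difference tends to one as $qk^3\to0$, and to zero as $qk^3\to\infty$. Thus, a constant-factor estimate takes $\Theta(q^{-1/3})$ exact moments, whereas distribution-free bounds need $\Omega(q^{-1/2})$. We also construct networks on which greedy cache placement with beta-based priority values attains only a fraction $O(q\log(1/q))$ of the optimum as $q\to0$. Replacing the variance by one Laplace transform value restores a constant guarantee.

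## I. Introduction

When mobile devices cache popular files, a request can be served by the devices that the user meets before its deadline. Contacts may be short and may overlap, so the amount of delivered data has a complicated distribution. A cache placement algorithm has to evaluate this distribution for many candidate placements, which makes simple approximations attractive.

Wang *et al.* [1], [2] computed the mean and variance of the communication duration and fitted a beta distribution to them. In [1], this fit supports both the analysis of user speed and the priority values of a greedy caching algorithm. It agrees well with the reported simulations, but it has no error bound. One may hope to obtain a bound by fitting a better distribution or by matching a few more moments. We determine, up to absolute constants, the best worst-case accuracy that all such refinements can reach.

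### A. Related Works

Mobility-aware cache placement has been studied under several contact models, e.g., in [1], [3], [4]. The closest works to ours are [1], [2], whose model we adopt unchanged.

Bounding a distribution from its moments is the classical Chebyshev–Markov problem [5]. Moment methods are used for Markov reward models [6], [7] and for meta distributions in wireless networks [8]. In queueing theory, it is known that two moments can be inadequate [9], and that restricting attention to exponential mixtures tightens moment bounds [10].

For unrestricted distributions, Chebyshev polynomials lead to square-root laws, as in approximate inclusion–exclusion [11] and support size estimation [12]. Those results do not settle our question. The law of a communication duration cannot be chosen freely, since it must arise from a union of independent two-state links. We show that this restriction changes the exponent. We are not aware of an earlier bound of the correct order for this model.

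Our construction borrows the use of Chebyshev nodes from this literature. Our converse uses Blaschke products, in the spirit of Newman's inequality for Müntz polynomials [13]. The transform identities from which we start are standard for regenerative phenomena [14].

### B. Contributions

All results concern independent stationary links with exponential durations. Worst cases are taken over the number of helpers and over their rates.

- For every $k$ and every $q\le1/(2000k^3)$, we construct two requests, with $k+2$ and $k+1$ helpers, whose communication durations have exactly the same first $k$ moments. One has an offloading ratio arbitrarily close to $1$, and the other has a ratio of at most $2000qk^3$.
- We prove a matching converse: $k$ exact moments determine the offloading ratio within a factor $O(1+1/(qk^3))$, and with vanishing additive error as $qk^3\to\infty$. The reason is that, in this model, matching $k$ moments forces approximate agreement of all moments of order $o(k^3)$.
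- We show that the greedy algorithm of [1], run with beta-based priority values, has an approximation ratio of at most $q(2+\ln(1/q))$, even when all users have the same request distribution. This is below $1/2$ for $q\le0.1$.
- We give a replacement for the beta approximation that also needs only one integral, and under which the greedy algorithm has a ratio above $0.19$ for every $q$.

### C. Organization

Section II describes the model and defines the ambiguity left by $k$ moments. Section III collects transform identities, and Section IV establishes the cube-root law. Cache placement is treated in Section V, a numerical example is given in Section VI, and Section VII concludes. The longer proofs are in the Appendix. Throughout, $C$ denotes a positive absolute constant that may change from line to line.

## II. System Model and Problem Formulation

### A. Mobility Model

Each pair of users either never meets or alternates between exponential contact and inter-contact durations. The timelines of different pairs are independent and stationary. Consider a user who requests a file that it has not cached. Its *helpers* are the users who cache this file and have contacts with it.

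**Definition 1.** A *profile* is a finite nonempty list of helpers, where helper $j$ has contact and inter-contact parameters $\lambda_j^C,\lambda_j^I\in(0,\infty)$. Equivalently, it has a *rate* $\kappa_j=\lambda^C_j+\lambda^I_j$ and *contact odds* $\rho_j=\lambda_j^I/\lambda_j^C$.

Helper $j$ is in contact with probability $\rho_j/(1+\rho_j)$. Let $H(t)=1$ if some helper is in contact at time $t$, and $H(t)=0$ otherwise. By independence,

$$p_0:=\Pr[H(0)=0]=\prod_j\frac1{1+\rho_j},\qquad p(t):=\Pr[H(t)=0\mid H(0)=0]=p_0\prod_j\left(1+\rho_je^{-\kappa_jt}\right).\tag{1}$$

### B. Caching and File Transmission Model

There are $N_u$ users, each of whom can store a fixed number of whole files of size $F$. We write $x_{i,f}=1$ if user $i$ caches file $f$, and $x_{i,f}=0$ otherwise. User $i$ requests file $f$ with probability $p^r_{i,f}$, and downloads at rate $r_0$ whenever a helper is in contact. After a delay threshold $\tau_0>F/r_0$, the base station supplies the remainder.

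We take $\tau_0$ as the unit of time and put

$$q=\frac{F}{r_0\tau_0}\in(0,1),\qquad A_t=\int_0^tH(u)\,du,\qquad B_t=t-A_t .$$

The *communication duration* is $A=A_1$, and we write $B=1-A$.

### C. Performance Metric

The data offloading ratio of a request is

$$R=\mathbb E[\min(A/q,1)].$$

Let $R_{i,f}$ be this quantity for user $i$ and file $f$, with $R_{i,f}=0$ if there is no helper. The ratio of the network is

$$\mathcal R=\frac1{N_u}\sum_{i,f}p^r_{i,f}\left[x_{i,f}+(1-x_{i,f})R_{i,f}\right].\tag2$$

The approximation $R^a$ of [1] replaces $A$ by the $\mathrm{Beta}(\alpha,\beta)$ variable with the same mean $m$ and the same variance. That is,

$$\alpha+\beta=\frac{\mathbb E[A(1-A)]}{\mathrm{Var}[A]},\qquad \beta=(1-m)(\alpha+\beta).\tag3$$

Quantities belonging to a second profile will carry a tilde.

**Definition 2.** Two profiles are *$k$-matched* if $\mathbb E[A^j]=\mathbb E[\tilde A^j]$ for $j=1,\dots,k$. The multiplicative and additive *ambiguities* are

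$$D_k(q)=\sup R/\tilde R,\qquad E_k(q)=\sup|R-\tilde R|,$$

where the suprema are over all $k$-matched pairs.

These quantities describe the best estimators that see only $q$ and $k$ moments. Such an estimator gives the same answer on $k$-matched profiles. Hence, its worst-case error factor is at least $\sqrt{D_k(q)}$, and its worst-case additive error is at least $E_k(q)/2$. These values are attained by the geometric and arithmetic means, respectively, of the infimum and supremum of the ratios consistent with the moments.

## III. Transform Analysis of the Communication Duration

### A. Moments of Complex Order

Let $\hat p(s)=\int_0^\infty e^{-st}p(t)\,dt$ and $\Phi(s)=1/\hat p(s)$. For $\operatorname{Re}z>0$, put $M(z)=\mathbb E[B^z]$, with $0^z=0$. Two profiles are $k$-matched exactly when $M(j)=\tilde M(j)$ for $j=1,\dots,k$. We write $*$ for convolution on $[0,\infty)$.

**Lemma 1.** *There are finitely many $\omega_i,\gamma_i>0$ such that*

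$$\Phi(s)=s+\phi(s),\qquad \phi(s)=\sum_i\frac{\omega_is}{s+\gamma_i},\qquad\phi'(0)=\frac1{p_0}-1.\tag4$$

*For integers $j\ge1$,*

$$\mathbb E[B_t^j]=j!\,p_0\,\big(1*1*p^{*(j-1)}\big)(t).\tag5$$

*Moreover, $M$ extends analytically to $\mathbb C\setminus\{-1,-2,\dots\}$ by*

$$M(z)=\frac{p_0\Gamma(z+1)}{2\pi \mathrm i}\int e^ss^{-2}\Phi(s)^{1-z}\,ds.\tag6$$

*The integral is over a Hankel contour consisting of the rays $\arg s=\pm\vartheta$, for any $\vartheta\in(\pi/2,\pi)$, joined by an arc around the origin.*

*Proof:* See Appendix A. ∎

### B. Relation to the Data Offloading Ratio

For real $z\ge1$, define

$$r(z)=\mathbb E[\min(zA,1)],\qquad \Lambda(z)=\max\{r(z),\phi(z),\phi'(0)\}.$$

Thus, $R=r(1/q)$ and $r(1)=1-p_0$. Both functions are nondecreasing, and concavity gives

$$r(cz)\le c\,r(z),\qquad\Lambda(cz)\le c\,\Lambda(z)\qquad(c\ge1).\tag7$$

Since $\max(0,1-zA)\le B^z\le e^{-zA}$, we also have

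$$(1-e^{-1})\,r(z)\le1-M(z)\le r(z).\tag8$$

**Lemma 2.** *Let $z\ge1$ and $s=z+1$, and let $T$ be an independent exponential time with mean $1$. Then*

$$r^e(z):=\mathbb E\left[1-e^{-zA_T}\right]=\frac zs\left(1-\frac{p_0}{s\,(1-z\hat p(s))}\right),\tag9$$

*and the following hold.*

*(a) $(1-e^{-1})^2\,r(z)\le r^e(z)\le r(z)$.*

*(b) If $r(z)\le1/4$, then $\Lambda(z)\le4r(z)$.*

*(c) $M(z)\le2/\sqrt{\Lambda(z)}$.*

*Proof:* See Appendix B. ∎

## IV. Effect of the Number of Matched Moments

### A. Lower Bound

We first show that a helper which delivers almost the entire file can be hidden from the first $k$ moments.

**Proposition 1.** *Let $k\ge1$, $q\le1/(2000k^3)$ and $\varepsilon>0$. There are $k$-matched profiles, with $k+2$ and $k+1$ helpers, such that*

$$R\ge1-\varepsilon,\qquad\tilde R\le2000\,qk^3 .$$

*Proof:* See Appendix C. ∎

**Remark.** The first profile contains a very fast helper that is in contact for a fraction $q$ of the time. Both profiles contain $k+1$ rarely met helpers, whose reciprocal rates are Chebyshev nodes in $[0,1/(30k)]$. In the second profile, the fast helper is removed and the odds of the others are adjusted to compensate. A fixed-point argument makes the compensation exact, despite overlapping contacts and truncation by the deadline.

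### B. Upper Bound

The construction uses only mean contact durations of order $1/k$ or less, so one might expect longer contacts to hide more. The next lemma rules this out. For two profiles, let $\bar\Lambda=\max(\Lambda,\tilde\Lambda)$.

**Lemma 3.** *For $k$-matched profiles and every integer $n\ge1$,*

$$|M(n)-\tilde M(n)|\le C\,\bar\Lambda(n)\exp\left(C\bar\Lambda(n)-\frac13\sqrt{\frac{k^3}{n}}\right).$$

*Proof:* See Appendix D. ∎

By (8), the moment of order about $1/q$ controls the offloading ratio. This leads to the converse.

**Proposition 2.** *For all $k\ge1$ and $q\in(0,1)$, any two $k$-matched profiles satisfy*

$$R\le C\left(1+\frac1{qk^3}\right)\tilde R .$$

*Moreover, $E_k(q)\to0$ along every sequence of pairs $(k,q)$ with $qk^3\to\infty$.*

*Proof:* See Appendix E. ∎

### C. The Cube-Root Law

Propositions 1 and 2, together with $D_k(q)\ge1$, give the main result.

**Theorem 1.** *Uniformly in $k\ge1$ and $q\in(0,1)$,*

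$$D_k(q)=\Theta\left(1+\frac1{qk^3}\right).$$

*Furthermore, $E_k(q)\to1$ as $qk^3\to0$, and $E_k(q)\to0$ as $qk^3\to\infty$.*

**Remark.** No distribution-free argument can give Proposition 2, as the following standard Chebyshev construction shows. Suppose that $4qk^2\le1$. For $l=0,\dots,k$, put mass $q/\xi_l$ at $\xi_l=q+(1-q)\sin^2(l\pi/2k)$, halved for $l=0$ and $l=k$. Form one law from the even indices and another from the odd indices, placing the remaining mass at $0$.

The alternating sum over these nodes, with halved end terms, annihilates polynomials of degree less than $k$. Hence, the two laws share $k$ moments. Since $\xi_l\ge l^2/k^2$, their values of $\mathbb E[\min(A/q,1)]$ are at least $1/2$ and at most $2qk^2$, respectively. Unrestricted laws therefore require $\Omega(q^{-1/2})$ moments.

## V. Mobility-Aware Caching Strategy

The greedy algorithm [1, Algorithm 1] starts from empty caches. It repeatedly adds the feasible user–file pair with the largest *priority value*, which is the resulting increase in (2). Greedy selection attains half of the maximum of any nonnegative monotone submodular function over a matroid [15], so exact priority values give a $1/2$-approximation. In [1], however, the priority values are computed with $R^a$ in place of $R$. We call this implementation *beta-greedy*.

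### A. Greedy Placement with the Beta Approximation

**Lemma 4.** *The beta approximation satisfies $R^a\le m+m\beta\,(1+\ln(1/q))$.*

*Proof:* We have $R^a=m\,\mathbb E[1/\max(q,V)]$ with $V\sim\mathrm{Beta}(\alpha+1,\beta)$. This law is stochastically larger than $\mathrm{Beta}(1,\beta)$, because the ratio of their densities is increasing. Hence,

$$\frac{R^a}m-1\le\beta\int_0^1(1-v)^{\beta-1}\frac{1-\max(q,v)}{\max(q,v)}\,dv\le\beta\int_0^1\frac{dv}{\max(q,v)}=\beta\left(1+\ln\frac1q\right).\qquad∎$$

**Proposition 3.** *For every $q\in(0,1)$ and $\varepsilon>0$, there is a network on which beta-greedy attains at most a fraction $q(2+\ln(1/q))+\varepsilon$ of the optimal offloading ratio, however ties are broken. In this network, all users have the same request distribution and each caches one file.*

*Proof:* See Appendix F. ∎

**Remark.** Once a slow helper caches a file, it dominates the variance, and the beta fit hardly registers the benefit of a fast helper. The algorithm then assigns all the fast helpers to unpopular files.

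### B. Greedy Placement with One Transform Value

Define $R^e=r^e(1/q)$, with $R^e=0$ if there is no helper. By (9), it requires the single integral $\hat p(1+1/q)$ of the product in (1). The variance in [1, Lemma 1] requires one integral of the same product.

**Proposition 4.** *If the priority values are computed with $R^e$ in place of $R$, the greedy algorithm attains at least a fraction $(1-e^{-1})^2/2>0.19$ of the optimal offloading ratio, for every network and every $q\in(0,1)$.*

*Proof:* Fix the timelines and $T$. Then $A_T$ is the measure of a union of sets, one for each helper, so it is monotone and submodular in the set of helpers. These properties are preserved by the increasing concave map $a\mapsto1-e^{-a/q}$ and by expectation. Since $R^e_{i,f}\le1$, the function $x_{i,f}+(1-x_{i,f})R^e_{i,f}$ also has nonnegative, nonincreasing marginal gains.

The cache constraints form a partition matroid, so the greedy algorithm attains half of the maximum of the modified objective. By Lemma 2(a), this objective lies between $(1-e^{-1})^2\mathcal R$ and $\mathcal R$ for every placement. ∎

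## VI. A Numerical Example

The constant in Proposition 1 has not been optimized, and for $k=2$ a direct example does much better. Take two helpers, each in contact with probability $q$, and let their rates tend to $0$ and $\infty$, respectively. In the limit, $A=1$ with probability $q$, and $A=q$ otherwise. Therefore,

$$R=1,\qquad m=q(2-q),\qquad\frac{\mathrm{Var}[A]}{m(1-m)}=\frac{1-q}{2-q},\qquad\beta=1-q .$$

For a single helper with contact probability $m$ and rate $\kappa$, the normalized variance is $2\int_0^1(1-u)e^{-\kappa u}du$. This takes every value in $(0,1)$ and is at most $2/\kappa$. Both moments are thus matched by some $\kappa\le2(2-q)/(1-q)$, for which

$$\tilde R\le\Pr[\tilde A>0]\le m+(1-m)m\kappa\le5m<10q .$$

By continuity, profiles close to the limit can be matched in the same way. Since $m\le R\le m/q$ for every profile, we get

$$\frac1{10q}\le D_2(q)\le D_1(q)\le\frac1q .$$

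Thus, knowing the variance reduces the worst-case ambiguity of the mean by a factor of at most $10$.

For instance, $F=6$ MB, $r_0=2$ MB/s and $\tau_0=300$ s give $q=0.01$. The first profile then offloads nearly the whole file and the second offloads less than $10\%$. By Lemma 4, the beta approximation reports less than $14\%$ for both. This does not conflict with the cache placement experiments in [1], which use $q\ge1/2$.

## VII. Conclusions

For independent exponential links, $\Theta((r_0\tau_0/F)^{1/3})$ moments of the communication duration are necessary and sufficient to determine the data offloading ratio within a constant factor in the worst case. No fixed number of moments is reliable for small files or long deadlines, and in that regime the beta approximation can also mislead greedy cache placement. One Laplace transform value gives constant-factor guarantees for both evaluation and placement.

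The converse assumes exact moments and does not supply a numerically stable reconstruction method. The effect of errors in the moments, and the exponent for non-exponential durations, remain open.

## Appendix

### A. Proof of Lemma 1

Expanding (1) gives $\hat p(s)=\sum_{i=0}^Nc_i/(s+d_i)$, where $0=d_0<\dots<d_N$, $c_i>0$, $\sum_ic_i=1$ and $c_0=p_0$. Between consecutive poles, $\hat p$ has a negative derivative and runs from $+\infty$ to $-\infty$. This accounts for all its $N$ zeros, which we denote by $-\gamma_i$. Hence, $\Phi$ has simple poles with negative residues at these points. In addition, $\Phi(s)\sim s$ at infinity and $\Phi(s)\sim s/p_0$ at zero. Its partial fraction expansion is therefore (4).

The event $H(t)=0$ specifies the state of every link. By the Markov property,

$$\Pr[H(t_1)=\dots=H(t_j)=0]=p_0\prod_{i=2}^jp(t_i-t_{i-1})\qquad(t_1<\dots<t_j),$$

and integration gives (5).

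Let $T_s$ be an independent exponential time with rate $s>0$. By (5), $\mathbb E[B_{T_s}^j]=P_s\,j!\,\Phi(s)^{-j}$, where $P_s=p_0\Phi(s)/s$, and $P_s\le1$ by (4). These moments determine the law, so

$$B_{T_s}\text{ is exponential with rate }\Phi(s)\text{ with probability }P_s,\text{ and is }0\text{ otherwise.}\tag{10}$$

Consequently, for $\operatorname{Re}z>0$,

$$\int_0^\infty e^{-st}\,\mathbb E[B_t^z]\,dt=p_0\Gamma(z+1)\,s^{-2}\Phi(s)^{1-z}.$$

For $s\notin(-\infty,0]$, each term of $\phi(s)$ has an argument between $0$ and $\arg s$. Thus, for $v\in[0,1]$,

$$\Phi_v(s):=s+v\phi(s)\ne0,\qquad|\arg\Phi_v(s)|\le|\arg s|.\tag{11}$$

The transform above is therefore analytic off $(-\infty,0]$, and it is $O(|s|^{-1-\operatorname{Re}z})$ at infinity. Laplace inversion at $t=1$ and deformation of the contour give (6). The integral in (6) is entire in $z$, and it is independent of $\vartheta$ by Cauchy's theorem.

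### B. Proof of Lemma 2

Since $\Phi(s)-z=1+\phi(s)$, (10) yields

$$\mathbb E[e^{-zA_T}]=\frac1s\,\mathbb E[e^{zB_{T_s}}]=\frac1s+\frac zs\cdot\frac{P_s}{1+\phi(s)},\tag{12}$$

which is equivalent to (9).

(a) Let $g(t)=\mathbb E[\min(zA_t,1)]$. By stationarity,

$$g(t)=z\int_0^t\Pr[H(u)=1,\ zA_u<1]\,du=z\int_0^t\Pr\Big[H(0)=1,\ z\int_{-u}^0H<1\Big]du .$$

The integrand is nonincreasing, so $g$ is concave and nondecreasing, with $g(0)=0$ and $g(1)=r(z)$. The bound $g(t)\ge\min(t,1)g(1)$ and Jensen's inequality give $(1-e^{-1})r(z)\le\mathbb E[g(T)]\le r(z)$. It remains to use $(1-e^{-1})\min(a,1)\le1-e^{-a}\le\min(a,1)$.

(b) By (a), (12) and $P_s\le1$,

$$r(z)\ge\frac{\phi(s)}{2(1+\phi(s))}.$$

If $r(z)\le1/4$, this gives $\phi(z)\le\phi(s)\le4r(z)$. Also, $\phi'(0)=r(1)/(1-r(1))\le4r(z)$.

(c) If $\Lambda(z)\le1$, the claim is trivial. If $\Lambda(z)=\phi'(0)$, it follows from $M(z)\le p_0=1/(1+\phi'(0))$. Otherwise, $\Lambda(z)=\phi(z)$. Restricting to the event $T\le1$, and then using (12) and $\phi(s)\le s\phi'(0)$, we get

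$$(1-e^{-1})M(z)\le\mathbb E[e^{-zA_T}]\le\frac1s+\frac1{\phi(s)}\le\frac1{p_0\,\phi(z)} .$$

Multiplying by $M(z)\le p_0$ gives $M(z)^2\le4/\phi(z)$.

### C. Proof of Proposition 1

Put $a=q/(1-q)\le1/(1999k^3)$, $K=30k$ and $n=k+1$. For a measure $\sigma$, we write $\sigma(f)=\int f\,d\sigma$.

*1) Nodes.* Let $T_i$ be the Chebyshev polynomials, and let $\xi_1,\dots,\xi_n\in(0,1)$ be the zeros of $T_n(1-2\xi)$. The logarithmic derivative at $\xi=0$ gives $\sum_l1/\xi_l=2n^2$. The Lagrange basis for these nodes is

$$\ell_l(\xi)=\frac1n\Big(1+2\sum_{i=1}^kT_i(1-2\xi_l)\,T_i(1-2\xi)\Big),$$

so $|\ell_l|\le2$ on $[0,1]$. The absolute values of the coefficients of $T_i(1-2\xi)$ sum to $T_i(3)\le6^i$. Those of $\ell_l$ therefore sum to at most $2\cdot6^k$.

*2) Profiles.* The first profile has $n$ helpers with rates $\kappa_l=K/\xi_l$ and odds $4a$. It also has a fast helper with odds $a$ and rate $\kappa_0=\max\{K,2/(q\varepsilon^2)\}$. The time spent in contact with the fast helper has mean $q$ and variance at most $2q/\kappa_0$. Hence,

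$$R\ge1-\sqrt{2/(q\kappa_0)}\ge1-\varepsilon.$$

The second profile has $n$ helpers with rates $\kappa_l$ and odds $\rho=(\rho_1,\dots,\rho_n)\in[a,7a]^n$. For every such $\rho$, a union bound gives

$$\tilde R\le\Pr[\tilde A>0]\le\sum_l\rho_l(1+\kappa_l)\le7a(n+2n^2K)\le1694\,ak^3\le2000\,qk^3 .$$

It remains to choose $\rho$ so that the profiles are $k$-matched.

*3) Expansion of the moments.* For either profile, write $p(u)=p_0(1+\chi(u))$. By (1), $1/p_0=1+\chi(0)$ and

$$\chi(u)=\int e^{-Ku/\xi}\,\sigma(d\xi).$$

Here $\sigma$ places mass $\prod_{j\in I}\rho_j$ at the point $K/\sum_{j\in I}\kappa_j\in(0,1]$, for every nonempty set $I$ of helpers. Let $\nu$ be the part of $\sigma$ that comes from sets with $|I|\ge2$. The odds sum to at most $14ak<1$, and $e^x-1-x\le x^2$ on $[0,1]$. Hence,

$$\nu(1)\le(14ak)^2\le\frac a{10},\qquad\sigma(1)\le15ak,\qquad\int_0^\infty e^{Ku/2}\chi(u)\,du\le\frac{2\sigma(1)}K\le a.\tag{13}$$

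For $2\le j\le k$, the binomial expansion of (5) gives

$$\frac{p_0^{-j}M(j)-1}{j(j-1)}=\sum_{h=1}^{j-1}\theta_{j,h}\int_0^1(1-u)^{j-h}\chi^{*h}(u)\,du,\qquad\theta_{j,h}=\binom{j-1}h\frac{(j-2)!}{(j-h)!}.\tag{14}$$

We have $\theta_{j,1}=1$ and $\theta_{j,h}\le k^{2(h-1)}$. Let $t_j$ denote the sum in (14) with the integrals taken over $(1,\infty)$ instead. On this range, $|1-u|^{j-h}\le e^{K(u-1)/2}$, so (13) gives

$$|t_j|\le e^{-K/2}\sum_{h\ge1}k^{2(h-1)}a^h\le2ae^{-K/2}.\tag{15}$$

*4) Differences of the moments.* Put $d=\tilde\chi-\chi$. For $h\ge2$, we have $\tilde\chi^{*h}-\chi^{*h}=d*S_h$, where

$$S_h=\sum_{i=0}^{h-1}\tilde\chi^{*i}*\chi^{*(h-1-i)}\ge0,\qquad\int_0^\infty e^{Kv/2}S_h(v)\,dv\le ha^{h-1}.$$

For an arbitrary vector $y=(y_0,\dots,y_{k-1})$, define

$$W_j(\rho,y)=t_j-\tilde t_j+\sum_{h=2}^{j-1}\theta_{j,h}\sum_{i=0}^{j-h}\binom{j-h}iy_i\int_0^\infty(-v)^{j-h-i}S_h(v)\,dv .$$

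Suppose that

$$d(0)=0\quad\text{and}\quad y_i=\int_0^\infty(1-u)^id(u)\,du\qquad(0\le i<k).\tag{16}$$

Then $\tilde p_0=p_0$, so the first moments agree. Subtracting the two versions of (14) and expanding $((1-u)-v)^{j-h}$ gives

$$\frac{\tilde M(j)-M(j)}{j(j-1)p_0^j}=y_{j-1}+W_j(\rho,y)\qquad(2\le j\le k).\tag{17}$$

Let $\eta=8ae^{-K/2}$. Whether or not (16) holds, (15) and $(1+v)^{j-h}\le e^{Kv/2}$ show that, for $y\in[-\eta,\eta]^k$,

$$|W_j(\rho,y)|\le\frac\eta2+\eta\sum_{h\ge2}h(k^2a)^{h-1}\le\eta.\tag{18}$$

*5) Interpolation.* Define a linear functional $L_y$ on polynomials of degree at most $k$ by

$$L_y(1)=0,\qquad L_y(\xi^{i+1})=\frac{K^{i+1}}{i!}\sum_{j=0}^i\binom ij(-1)^jy_j\qquad(0\le i<k).$$

We have $\int_0^\infty u^ie^{-Ku/\xi}du=i!\,(\xi/K)^{i+1}$ and $u^i=\sum_j\binom ij(-1)^j(1-u)^j$. Therefore, (16) holds whenever $\tilde\sigma-\sigma$ agrees with $L_y$ on these polynomials.

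For $y\in[-\eta,\eta]^k$, we have $|L_y(\xi^{i+1})|\le\eta K(2K)^i/i!\le\eta K(60e)^k$. The coefficient bound in Step 1 then gives

$$|L_y(\ell_l)|\le480\,k\,(360e^{-14})^k\,a\le a/2.\tag{19}$$

*6) Fixed point.* On the box $[a,7a]^n\times[-\eta,\eta]^k$, consider the continuous map

$$\rho_l\mapsto\sigma(\ell_l)-\tilde\nu(\ell_l)+L_y(\ell_l),\qquad y_0\mapsto0,\qquad y_{j-1}\mapsto-W_j(\rho,y)\quad(2\le j\le k).$$

Here $\sigma(\ell_l)=4a+a\,\ell_l(K/\kappa_0)+\nu(\ell_l)$. By (13) and (19), the new value of $\rho_l$ differs from $4a$ by at most $2a+a/5+a/5+a/2<3a$. Together with (18), this shows that the box is mapped into itself. Brouwer's theorem gives a fixed point.

At this point, $\tilde\sigma(\ell_l)=\rho_l+\tilde\nu(\ell_l)=\sigma(\ell_l)+L_y(\ell_l)$ for every $l$. The $\ell_l$ form a basis, so (16) holds by Step 5. Thus, (17) applies, and its right side is zero. The profiles are $k$-matched.

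### D. Proof of Lemma 3

The claim is trivial for $n\le k$, so let $n>k$. Put $Z=16n$ and $L=16\bar\Lambda(n)$. By (7), each of $r(Z)$, $\phi(Z)$ and $\phi'(0)$ is at most $L$, for either profile. We first bound $M$ in the disc $|z|\le Z$, and then use the $k$ zeros of $M-\tilde M$.

*1) Right half-plane.* Let $\operatorname{Re}z>0$ and $|z|\le Z$. We always have $|1-B^z|\le2$. If $A\le1/2$, we also have $|1-B^z|\le|z|\ln(1/B)\le2ZA$. Therefore,

$$|M(z)-1|\le2r(Z)\le2L.\tag{20}$$

*2) Left half-plane.* Let $z=-x+\mathrm iy$, with $x>0$, $y\ne0$ and $w:=|z|\le Z$. We claim that

$$|M(z)-1|\le CL\left(\frac{Z^2}{x|y|}\right)^2\exp\left(\frac{8Lw}{|y|}\right).\tag{21}$$

Take $\vartheta=|\arg z|$ in (6). We use Hankel's formula $1/\Gamma(z+1)=(2\pi \mathrm i)^{-1}\int e^ss^{-z-1}ds$, and write $\Phi^{1-z}-s^{1-z}$ as the integral over $v\in[0,1]$ of $\partial_v\Phi_v^{1-z}$. This gives

$$M(z)-p_0=\frac{p_0\Gamma(z+1)(1-z)}{2\pi \mathrm i}\int_0^1\!\!\int e^ss^{-2}\phi(s)\,\Phi_v(s)^{-z}\,ds\,dv.\tag{22}$$

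The integrand is $O(|s|^{x-1})$ at the origin, so the arc can be shrunk to a point.

On the rays, write $|s|=wt$, so that $|e^s|=e^{-xt}$. Put $b=2w/|y|$ and $\eta=bL/w$. For $\gamma>0$,

$$|s+\gamma|\ge(|s|+\gamma)\cos(\vartheta/2)\ge(|s|+\gamma)/b,$$

and hence $|\phi(s)|\le b\,\phi(wt)$. Concavity gives $\phi(wt)\le L\min(wt,1+t)$. By (11),

$$|\Phi_v(s)^{-z}|\le w^xU(t)^xe^{|y|\vartheta},\qquad U(t):=t+\frac{b\,\phi(wt)}w\le\min\{(1+bL)t,\ (1+\eta)(t+\eta)\}.$$

Stirling's formula gives $|1/\Gamma(u)|\le C|u|^{1/2}|e^uu^{-u}|$ for $\operatorname{Re}u>0$; near zero, this follows from $1/\Gamma(u)=O(|u|)$. Applying it at $u=-z$, with the reflection formula and $|\sin\pi z|\ge\sinh(\pi|y|)$, we obtain

$$|\Gamma(z+1)|\le C\,(1+1/|y|)\,w^{1/2-x}\,e^{x-|y|\vartheta}.$$

Substituting these bounds into (22) yields

$$|M(z)-p_0|\le C\Big(1+\frac1{|y|}\Big)\,b\,\frac{1+w}{\sqrt w}\,J,\qquad J=e^x\int_0^\infty e^{-xt}t^{-2}\phi(wt)U(t)^x\,dt.\tag{23}$$

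If $x\ge2$, we apply the first bound on $U$ to $U^2$ and the second to $U^{x-2}$. With $\phi(wt)\le L(1+t)$, the substitution $u=t+\eta$, and $\eta x\le bL$, Stirling's formula gives

$$J\le L(1+bL)^2e^{2\eta x}\,e^x\int_0^\infty e^{-xu}(1+u)u^{x-2}\,du\le CLe^{4bL}x^{-1/2}.$$

If $x<2$, we use the first bound on $U$ and $\phi(wt)\le Lwt$ to get

$$J\le e^2Lw(1+bL)^2\,\Gamma(x)x^{-x}\le CLe^{4bL}\,w/x .$$

In both cases, $(1+w)w^{-1/2}J\le CLe^{4bL}(Z/x)^2$. Finally, $(1+1/|y|)\,b\le4(Z/|y|)^2$ and $1-p_0\le L$. Thus, (23) implies (21).

*3) Change of variable.* For $\operatorname{Re}\zeta\ge0$, let

$$z(\zeta)=\frac Z{(1+\sqrt\zeta)^4},\qquad G(\zeta)=M(z(\zeta))-\tilde M(z(\zeta)).$$

Since $|1+\sqrt\zeta|\ge1$ and $|\arg(1+\sqrt\zeta)|<\pi/4$, the point $z(\zeta)$ lies in the disc $|z|\le Z$ and avoids the negative axis. As $\zeta\to\infty$, it tends to $0$, where $M$ and $\tilde M$ are analytic. Hence, $G$ is bounded and continuous on the closed half-plane, and analytic inside.

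We have $z(1)=n$. Because the profiles are $k$-matched, $G$ vanishes at the distinct points

$$\zeta_j=\big((Z/j)^{1/4}-1\big)^2\in\big(1,\sqrt{Z/j}\,\big),\qquad j=1,\dots,k .$$

The Poisson–Jensen inequality for bounded analytic functions in a half-plane [16, Ch. II] states that

$$|G(1)|\le\prod_{j=1}^k\frac{\zeta_j-1}{\zeta_j+1}\cdot\exp\left(\frac1\pi\int_{-\infty}^\infty\frac{\ln|G(\mathrm iu)|}{1+u^2}\,du\right).\tag{24}$$

The product is at most

$$\exp\Big(-2\sum_{j=1}^k\frac1{\zeta_j}\Big)\le\exp\Big(-\frac2{\sqrt Z}\sum_{j=1}^k\sqrt j\Big)\le\exp\Big(-\frac13\sqrt{k^3/n}\Big).$$

To bound the integral, write $u=\pm2h^2$ with $h>0$, and put $N=1+2h+2h^2$. At $z=z(\mathrm iu)$, direct calculation gives

$$\frac{|z|}Z=\frac1{N^2},\qquad\frac{\operatorname{Re}z}Z=\frac{(1-2h^2)(1+4h+2h^2)}{N^4},\qquad\frac{|\operatorname{Im}z|}Z=\frac{4h(1+h)(1+2h)}{N^4}.$$

For $h<1/\sqrt2$, (20) gives $|G|\le4L$. For $h>1/\sqrt2$, we have $|z|/|\operatorname{Im}z|\le Ch$, so (21) gives

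$$\ln|G|\le\ln(CL)+2\ln Q(h)+CLh,$$

where $Q(h)=Z^2/|\operatorname{Re}z\cdot\operatorname{Im}z|$ is a fixed rational function of $h$. The measure in (24) becomes the probability measure $8h\,dh/(\pi(1+4h^4))$, against which both $h$ and $\ln Q(h)$ are integrable. The exponential factor in (24) is therefore at most $CLe^{CL}$, which proves the lemma.

### E. Proof of Proposition 2

*1) Multiplicative bound.* Let $\bar r=\max(r,\tilde r)$. If $\bar r(n)\le1/4$, Lemma 2(b) gives $\bar\Lambda(n)\le4\bar r(n)\le1$. By Lemma 3, there is an absolute constant $c>0$ such that $|M(n)-\tilde M(n)|\le\bar r(n)/4$ whenever, in addition, $n\le ck^3$. Then (8) gives $(1-e^{-1})\bar r(n)\le\tilde r(n)+\bar r(n)/4$. Since also $\bar r(1)=\tilde r(1)$, we obtain

$$\bar r(n)\le3\tilde r(n)\quad\text{for integers }1\le n\le\max(1,ck^3)\text{ with }\bar r(n)\le1/4.\tag{25}$$

Put $n^*=\max\{1,\lfloor\min(1/q,ck^3)\rfloor\}$. We claim that $r(n^*)\le24\,\tilde r(n^*)$. There are three cases.

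- If $\bar r(n^*)\le1/4$, the claim follows from (25).
- If $\bar r(1)>1/4$, then $\tilde r(n^*)>1/4$, while $r(n^*)\le1$.
- Otherwise, let $n<n^*$ be the largest integer with $\bar r(n)\le1/4$. By (7), $\bar r(n)\ge\bar r(n+1)/2>1/8$. Then (25) gives $\tilde r(n^*)\ge\tilde r(n)>1/24$.

Using (7) and $\frac12\min(1/q,ck^3)\le n^*\le1/q$, we conclude that

$$R\le\frac{r(n^*)}{qn^*}\le\frac{24\,\tilde R}{qn^*}\le48\max\Big\{1,\frac1{cqk^3}\Big\}\tilde R .$$

*2) Additive bound.* Take a sequence of $k$-matched pairs with $qk^3\to\infty$, so that $k\to\infty$. We first show that

$$M(n)-\tilde M(n)\to0\quad\text{for every sequence of positive integers }n=o(k^3).\tag{26}$$

Fix $L>0$. If $\bar\Lambda(n)\le L$, the difference is $o(1)$ by Lemma 3. Otherwise, let $n_1\le n$ be the least positive integer with $\bar\Lambda(n_1)>L$. Either $n_1=1$, or $\bar\Lambda(n_1)\le2L$ by (7). In both cases, $M(n_1)-\tilde M(n_1)=o(1)$. By Lemma 2(c), one of these two moments is at most $2/\sqrt L$. Both $M$ and $\tilde M$ are nonincreasing on $[1,\infty)$, so $|M(n)-\tilde M(n)|\le2/\sqrt L+o(1)$. Letting $L\to\infty$ proves (26).

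Suppose now that $|R-\tilde R|$ stays bounded away from zero along a subsequence, on which we may assume that $q$ converges.

If the limit of $q$ is positive, pass to a further subsequence on which $A$ and $\tilde A$ converge in law on $[0,1]$. The limits have the same moments of all orders and thus the same law. Hence, $R-\tilde R\to0$, a contradiction.

If $q\to0$, pass to a subsequence on which $A/q$ and $\tilde A/q$ converge in law on $[0,\infty]$, with limits $X$ and $\tilde X$. Fix $t>0$ and put $n=\lceil t/q\rceil=o(k^3)$. Then $(1-a)^n-e^{-ta/q}\to0$ uniformly in $a\in[0,1]$. By (26), $\mathbb E[e^{-tX}]=\mathbb E[e^{-t\tilde X}]$ for every $t>0$, so $X$ and $\tilde X$ have the same law. Again $R-\tilde R\to0$, a contradiction.

### F. Proof of Proposition 3

Let $\delta=q(2+\ln(1/q))$. We may assume that $\delta<1$. Fix an integer $L\ge2$.

*1) Network.* There are $L^2$ popular files of weight $1$ and $L^5$ unpopular files of weight $\delta$. Every user requests files with probabilities proportional to these weights, and can cache one file. The users are $L^2$ slow users, $L^5$ fast users and $N$ clients. Each client is in contact with each slow user with probability $\pi_s=L^{-2}$, and with each fast user with probability $\pi_f=qL^{-4}$. No other pairs meet.

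We first work in the limit where the rates of the slow links tend to $0$, the rates of the fast links tend to $\infty$, and $N\to\infty$. A file cached by $i$ slow and $j$ fast users then gives a client $A=1$ with probability $1-(1-\pi_s)^i$, and $A=1-(1-\pi_f)^j$ otherwise. Both $R$ and $R^a$ converge. Indeed, the fitted beta law depends continuously on the mean and variance, and it tends to a point mass or a Bernoulli law at the two extreme values of the variance.

*2) Priority values.* Multiply all objective and priority values by the total file weight. The priority value of a client is $O(1/N)$, since its cache affects only itself and the $L^2+L^5$ non-clients. While the clients' caches are empty, the limiting priority value of a slow or fast user is the file weight times the increase in one client's $R^a$. This increase equals

- $L^{-2}$, for a slow user and an uncached file;
- $L^{-2}(1-L^{-2})$, for a slow user and a file whose only copy is at another slow user;
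- $\pi_f/q=L^{-4}$, for a fast user and an uncached file.

Now consider a fast user and a file whose only copy is at a slow user. Before the addition, $R^a=\pi_s$. After it, $m=\pi_s+(1-\pi_s)\pi_f$ and $\mathrm{Var}[A]=\pi_s(1-\pi_s)(1-\pi_f)^2$. By (3), $\beta=(1-\pi_s)\pi_f/\pi_s$. Since $\pi_f\le\pi_s^2$, we have $m\beta\le\pi_f$. Lemma 4 shows that the increase is strictly less than

$$\pi_f\,(2+\ln(1/q))=\delta L^{-4}.\tag{27}$$

*3) Run of the algorithm.* In each of the first $L^2$ iterations, the largest priority value is attained only by pairs consisting of a slow user and an uncached popular file. Each popular file thus receives exactly one slow copy.

Afterwards, as long as a fast user has an empty cache, some unpopular file is uncached and offers the priority value $\delta L^{-4}$. By (27), this strictly exceeds the value of every popular file. It also exceeds the value of every client. Hence, all fast users cache unpopular files, and the clients choose last.

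*4) Comparison.* In the limit, the scaled objective is the average over clients of the weighted offloading ratio. A client gains at most $1$ from its own cache and at most $L^2\pi_s=1$ from the slow users. Since $R\le\mathbb E[A]/q$, it gains at most $\delta L^5\pi_f/q=\delta L$ from the fast users. Beta-greedy therefore attains at most $2+\delta L$.

In contrast, placing each popular file at $L^3$ fast users attains at least

$$\frac{L^2}q\Big(1-(1-qL^{-4})^{L^3}\Big)\ge\frac{L^2}q\big(1-e^{-q/L}\big)\ge L-1 .$$

Choose $L$ such that $(2+\delta L)/(L-1)<\delta+\varepsilon$. The argument uses finitely many strict inequalities. They remain valid for sufficiently small positive slow rates, sufficiently large finite fast rates and sufficiently large $N$, which gives the required network.

## References

[1] R. Wang, J. Zhang, S. H. Song, and K. B. Letaief, "Exploiting mobility in cache-assisted D2D networks: Performance analysis and optimization," arXiv:1806.04069, 2018.

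[2] R. Wang, J. Zhang, S. H. Song, and K. B. Letaief, "Mobility increases the data offloading ratio in D2D caching networks," in *Proc. IEEE ICC*, 2017, arXiv:1702.05880.

[3] R. Wang, J. Zhang, S. H. Song, and K. B. Letaief, "Mobility-aware caching in D2D networks," arXiv:1606.05282, 2016.

[4] J. Song and W. Choi, "Mobility-aware content placement for device-to-device caching systems," arXiv:2001.00442, 2020.

[5] M. G. Krein and A. A. Nudelman, *The Markov Moment Problem and Extremal Problems*. American Mathematical Society, 1977.

[6] S. Rácz, Á. Tari, and M. Telek, "A moments based distribution bounding method," *Math. Comput. Modelling*, vol. 43, 2006.

[7] A. Angius, A. Horváth, and M. Colledani, "Moments of accumulated reward and completion time in Markovian models with application to unreliable manufacturing systems," *Perform. Eval.*, 2014.

[8] X. Wang and M. Haenggi, "The sensitivity of meta distributions to their moments," *IEEE Trans. Wireless Commun.*, 2024.

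[9] V. Gupta, M. Harchol-Balter, J. G. Dai, and B. Zwart, "On the inapproximability of M/G/K: Why two moments of job size distribution are not enough," *Queueing Syst.*, vol. 64, 2010.

[10] W. Whitt, "On approximations for queues, III: Mixtures of exponential distributions," *AT&T Bell Lab. Tech. J.*, vol. 63, 1984.

[11] N. Linial and N. Nisan, "Approximate inclusion-exclusion," *Combinatorica*, vol. 10, 1990.

[12] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, vol. 47, 2019.

[13] D. J. Newman, "Derivative bounds for Müntz polynomials," *J. Approx. Theory*, vol. 18, 1976.

[14] J. F. C. Kingman, *Regenerative Phenomena*. Wiley, 1972.

[15] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Math. Program. Study*, vol. 8, 1978.

[16] J. B. Garnett, *Bounded Analytic Functions*. Academic Press, 1981.
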